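# What is quadraticity worth under strong growth? The minimax rate of local methods for quadratic-like functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under bounded gradient noise, a quadratic objective can be minimized at the optimal rate with a single communication. We ask how much of this advantage survives when the noise grows with the gradient. The objective is a quadratic plus a convex remainder whose smoothness constant is an $\varepsilon$ fraction of the total. For $M$ devices under strong growth, we determine the minimax rate over all randomized algorithms, for every $\varepsilon\in[0,1]$ and with no logarithmic gaps. Quadraticity affects the rate only through $\ln\min\{M,1/\varepsilon\}$. An accelerated Local SGD attains this logarithmic gain, and no method gains more.

## 1 Introduction

### 1.1 General Words

Local methods save communication by letting each device take several steps between synchronizations. They work especially well on quadratics: the gradient is affine, so disagreement between devices does not bias their average.

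Sadchikov, Beznosikov and Gasnikov measure the departure from this case by writing $F=Q+R$, where $Q$ is quadratic and $R$ is $\varepsilon L$-smooth. They show that the drift term of Local SGD is multiplied by $\varepsilon$. They also allow a noise variance of $\sigma^2+\rho\|\nabla F(x)\|^2$, as arises in coordinate methods.

These two assumptions work against each other. A small $\varepsilon$ makes disagreement harmless, while a large $\rho$ turns disagreement into additional noise. This suggests our question: **under strong growth, how much communication can the best algorithm save because $\varepsilon$ is small?**

### 1.2 Problem Formulation

We minimize $F:\mathbb R^d\to\mathbb R$ on $M$ devices in $K$ rounds. In each round, every device makes $H$ sequential stochastic gradient queries, and then all information is shared. A query may depend on a random seed, on earlier rounds, and on the device's own earlier replies. The algorithm knows the numerical parameters of Section 3, but not $Q$ or $R$. The minimax error is

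$$\mathcal E=\sup_d\ \inf_{\text{algorithms}}\ \sup_{F,\ \text{oracle}}\ \mathbb E F(\hat x)-F(x_*).$$

Our main upper bound uses the following local version of Nesterov's method. Set $A_0=1/L$, $B_t=1+\mu A_t/2$ and $A_{t+1}=A_t+a_t$, where $a_t>0$ solves $8La_t^2=A_{t+1}B_{t+1}$. Let $\tau_t=a_tB_t/(A_tB_{t+1}+a_tB_t)$.

**Algorithm 1** Accelerated Local SGD with period $n$ and batch size $b$

Start from $x_0^m=v_0^m=x_0$. For $t=0,\dots,T-1$, on every device $m$:

1. Set $y_t^m=(1-\tau_t)x_t^m+\tau_tv_t^m$.
2. Let $g_t^m$ be the mean of $b$ stochastic gradients at $y_t^m$.
3. Set $x_{t+1}^m=y_t^m-g_t^m/(4L)$ and $v_{t+1}^m=\big(B_tv_t^m+\frac{\mu a_t}{2}y_t^m-a_tg_t^m\big)/B_{t+1}$.
4. If $n$ divides $t+1$, replace both vectors by their averages over devices.

### 1.3 Related Work

The closest work is the manuscript above and its later version, Sadchikov et al. (2024), which improves the strong growth analysis of Spiridonoff et al. (2021). Its linear rate has exponent at most $KH\mu^2/(\rho L^2)$, however small $\varepsilon$ is and however large $M$ is. It gives no lower bound, and no strong growth rate for $\mu=0$.

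Vaswani et al. (2019) accelerated SGD under strong growth. Their method can be run on one device or with a common minibatch. Up to a constant, the better of these two *baselines* makes

$$n_0=\max\{H/\rho,\ \min\{1,MH/\rho\}\}$$

accelerated steps per round.

Woodworth et al. (2021) found the minimax rate under bounded variance. Novoselov et al. (2026) found it under *weak* growth, where the noise is controlled by $F(x)-F(x_*)$. Both results leave a logarithmic gap, and neither treats intermediate values of $\varepsilon$.

Table 1: Comparison with earlier results

| Reference | Noise | Objective | Gap to a lower bound |
|---|---|---|---|
| Woodworth et al. (2021) | Bounded | $\varepsilon=1$ | $\ln^2M$ |
| Sadchikov et al. (2024) | Strong growth | Any $\varepsilon$; $\mu>0$ | No lower bound |
| Novoselov et al. (2026) | Weak growth | $\varepsilon\in\{0,1\}$; $\mu=0$ | $\ln^2(eM)$ |
| This work | Strong growth | Any $\varepsilon$; $\mu\ge0$ | Universal constants |

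### 1.4 Specifics of the Strong Growth Case

For quadratics with bounded noise, the optimal rate depends on $K$ and $H$ only through $KH$ (Woodworth et al., 2020). Under strong growth, splitting a round into $n$ steps can amplify disagreement by about $(1+\rho n/H)^n$. Averaging reduces the resulting variance by the factor $1/M$, and quadraticity reduces the resulting bias by the factor $\varepsilon$. One therefore expects to afford an amplification of $\min\{M,1/\varepsilon\}$. The main difficulty is to prove that no algorithm avoids this restriction, for instance by cancelling the bias.

## 2 Contributions

a) We find the minimax rate under strong growth for convex and strongly convex quadratic-like functions.

b) For convex functions, we extend it to arbitrary $\sigma$ in the range of $H$ where quadraticity improves that rate.

Throughout, $c$ and $C$ denote positive universal constants, and $1/0=\infty$. Define

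$$\ell=\ln\min\{M,1/\varepsilon\},\qquad n_*=\min\left\{H,\ \frac{MH}{\rho},\ 1+\frac H\rho+\frac{\ell}{\ln(e+\rho\ell/H)}\right\}.$$

Up to constants, the error of $T$ exact accelerated gradient steps is

$$\psi(T)=\frac{LD^2}{(1+T)^2}\exp\left(-T\sqrt{\mu/L}\right).$$

**Theorem 1.** Under Assumptions 1–3 with $\sigma=0$, for all $M,H,K\ge1$,

$$c\,\psi(CKn_*)\le\mathcal E\le C\,\psi(cKn_*).$$

The upper bound is attained by Algorithm 1, run on all devices or on one.

In words, one round is worth $\Theta(n_*)$ exact accelerated steps.

**Corollary 1.** Let $\sigma=0$.

a) The rate for $\varepsilon\le1/M$ is the rate for exact quadratics.

b) If $H\ge\rho(1+\ell)$, then $n_*=\Theta(H/\rho)$, so a single device is optimal.

c) The gain over the baselines is $n_*/n_0=O(1+\ell/\ln(e+\ell))$. This order is attained when $H=\rho\ge\ell$.

These statements follow from the formula for $n_*$. For (c), use $h\ln(e+\ell/h)\ge\ln(e+\ell)$ for $h\ge1$, and $M\ge1+\ell$.

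**Corollary 2.** Let $\sigma=0$ and $M\ge\rho\to\infty$. The speed of full synchronization is preserved, meaning $n_*=\Omega(H)$, if and only if

$$H=O\left(1+\frac{\ln\min\{M,1/\varepsilon\}}{\ln\rho}\right).$$

Indeed, with $u=\ell/H$ we have $n_*/H=\min\{1,\ 1/H+1/\rho+u/\ln(e+\rho u)\}$. The last fraction is bounded away from zero exactly when $u=\Omega(\ln\rho)$.

**Theorem 2.** Under Assumptions 1–3, let $\mu=0$, $K\ge3$ and $H\le\rho(1+\ell)$. For every $\sigma\ge0$,

$$\mathcal E=\Theta\left(\min\left\{LD^2,\ \frac{LD^2}{(Kn_*)^2}+\frac{\sigma D}{\sqrt{MHK}}\right\}\right).$$

## 3 Settings

**Assumption 1.** $F$ is $L$-smooth and $\mu$-strongly convex, with $0\le\mu\le L/8$. It has a minimizer $x_*$ with $\|x_0-x_*\|\le D$.

**Assumption 2.** A query at $x$ returns $g(x,z)$ for a fresh independent sample $z$, where

$$\mathbb E g(x,z)=\nabla F(x),\qquad \mathbb E\|g(x,z)-\nabla F(x)\|^2\le\sigma^2+\rho\|\nabla F(x)\|^2,\qquad \rho\ge1.$$

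**Assumption 3.** $F=Q+R$, where $Q$ is a convex quadratic and $R$ is convex and $\varepsilon L$-smooth, with $\varepsilon\in[0,1]$.

## 4 Discussion

Lower bounds for intermittent communication usually lose a factor $\ln M$ in the number of rounds, and Woodworth et al. (2021) conjectured that it is removable in their setting. Under strong growth, Theorem 1 shows that the answer depends on $\varepsilon$. There is no logarithmic gain for constant $\varepsilon$, but there is one for small $\varepsilon$.

The lower bound replaces each coordinate of Nesterov's chain by a large block, and couples consecutive blocks through their means. The oracle reveals only a small random part of each block. On sparse vectors the mean has a small Lipschitz constant, so a remainder of small curvature can cancel the coupling. A block then stays hidden until a fraction of order $\varepsilon^2$ of the previous block is known, however many devices participate.

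The results have three limitations.

- The constants in the exponent of Theorem 1 are not matched.
- The lower bound uses a very large dimension, and its oracle need not be the gradient of a convex sample loss.
- For $\sigma>0$, we prove a matching upper bound only in the range of Theorem 2. That method queries distant points, so it uses Assumption 3 globally.

## References

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.

D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. *NeurIPS*, 2022.

R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

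Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

K. Novoselov, Yu. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354, 2026.

A. Sadchikov, A. Beznosikov, A. Gasnikov. Enhancing the convergence estimation of Local SGD for quadratic-like functions. Manuscript.

A. Sadchikov, S. Chezhegov, A. Beznosikov, A. Gasnikov. Local SGD for near-quadratic problems: improving convergence under unconstrained noise conditions. arXiv:2409.10478, 2024.

A. Spiridonoff, A. Olshevsky, I. Paschalidis. Communication-efficient SGD: from Local SGD to one-shot averaging. *NeurIPS*, 2021.

S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

J. Wangni, J. Wang, J. Liu, T. Zhang. Gradient sparsification for communication-efficient distributed optimization. *NeurIPS*, 2018.

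J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.

B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

B. Woodworth, K. K. Patel, S. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir, N. Srebro. Is Local SGD better than minibatch SGD? *ICML*, 2020.

## 5 Proofs

### 5.1 Notation

A bar denotes an average over devices, and $F_*=F(x_*)$.

| Symbol | Meaning |
|---|---|
| $\lambda,\ k$ | $\lambda=e+\rho\ell/H$ and $k=\ell/\ln\lambda$ |
| $r$ | $\rho/b$, the relative variance of a local batch |
| $G_t$ | $\frac1M\sum_m\nabla F(y_t^m)$ |
| $V_t$ | $\frac1M\sum_m\lVert y_t^m-\bar y_t\rVert^2$ |
| $\Phi_t$ | $A_t(F(\bar x_t)-F_*)+\frac{B_t}2\lVert\bar v_t-x_*\rVert^2$ |
| $\theta_t$ | $a_t/A_{t+1}$ |

Since $\theta_t^2=(1/A_{t+1}+\mu/2)/(8L)$, the sequence $\theta_t$ decreases and lies in $[\frac14\sqrt{\mu/L},\frac12]$. In particular, $A_{t+1}\le2A_t$. Also $\tau_t\le\theta_t$.

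The function $\psi$ decreases and satisfies $\psi(T)\le4e\,\psi(T+1)$, so rounding its argument affects only constants.

### 5.2 Technical lemmas

Here we analyze Algorithm 1 with $\sigma=0$. The first lemma shows that $G_t$ is an inexact gradient in the sense of Devolder et al. (2014). The factor $\varepsilon$ arises as in Sadchikov et al. (2024).

**Lemma 1.** There is a number $f_t$, determined by the points $y_t^m$, such that for all $x$,

$$\frac\mu4\|x-\bar y_t\|^2\le F(x)-f_t-\langle G_t,x-\bar y_t\rangle\le L\|x-\bar y_t\|^2+\frac32\varepsilon LV_t.$$

*Proof.* Subtract from $F$ the tangent plane of $Q$ at $\bar y_t$ and the average of the tangent planes of $R$ at the points $y_t^m$. Call the result $E$. The subtracted function has slope $G_t$, because $\nabla Q$ is affine. Moreover, $E\ge0$ and $E(\bar y_t)\le\delta:=\varepsilon LV_t/2$. Strong convexity and smoothness give

$$0\le 2E\left(\tfrac{x+\bar y_t}2\right)\le E(x)+\delta-\frac\mu4\|x-\bar y_t\|^2,$$

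$$E(x)\le E(x)+E(2\bar y_t-x)\le2\delta+L\|x-\bar y_t\|^2.$$

Choose $f_t$ so that the middle expression of the lemma equals $E(x)+\delta$. □

**Lemma 2.** With $\mathbb E_t$ the expectation given the state at time $t$,

$$\mathbb E_t\Phi_{t+1}\le\Phi_t+\frac{A_{t+1}}{8L}\left[-\|G_t\|^2+\frac rM\big(\|G_t\|^2+L^2V_t\big)+12\varepsilon L^2V_t\right].$$

*Proof.* Let $w=(B_t\bar v_t+\frac{\mu a_t}2\bar y_t)/B_{t+1}$. The choice of $\tau_t$ gives $A_t(\bar x_t-\bar y_t)+a_t(w-\bar y_t)=0$. Applying the lower bound of Lemma 1 at $\bar x_t$ and $x_*$, we get

$$A_{t+1}f_t+a_t\langle G_t,x_*-w\rangle+\frac{\mu a_t}4\|\bar y_t-x_*\|^2\le A_tF(\bar x_t)+a_tF_*.$$

Since $\bar v_{t+1}=w-a_t\bar g_t/B_{t+1}$, convexity of the squared norm gives

$$\frac{B_{t+1}}2\mathbb E_t\|\bar v_{t+1}-x_*\|^2\le\frac{B_t}2\|\bar v_t-x_*\|^2+\frac{\mu a_t}4\|\bar y_t-x_*\|^2+a_t\langle G_t,x_*-w\rangle+\frac{A_{t+1}}{16L}\mathbb E_t\|\bar g_t\|^2.$$

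The upper bound of Lemma 1 gives

$$\mathbb E_tF(\bar x_{t+1})\le f_t-\frac{\|G_t\|^2}{4L}+\frac{\mathbb E_t\|\bar g_t\|^2}{16L}+\frac32\varepsilon LV_t.$$

Multiply the last inequality by $A_{t+1}$ and add the other two. Finally, $\frac1M\sum_m\|\nabla F(y_t^m)-G_t\|^2\le L^2V_t$, so independence of the samples yields

$$\mathbb E_t\|\bar g_t\|^2\le\|G_t\|^2+\frac rM\big(\|G_t\|^2+L^2V_t\big).\qquad\square$$

**Lemma 3.** Suppose that either

a) $n=1$ and $r\le M$, or

b) $(24(1+r))^n\le e^\ell$ and $n$ divides $T$.

Then $\mathbb EF(\bar x_T)-F_*\le2\psi(T/12)$.

*Proof.* We first show that $\mathbb E\Phi_T\le\Phi_0$. In case (a) this follows from Lemma 2, since $V_t=0$.

In case (b), use the seminorm $[u]=(\mathbb E\frac1M\sum_m\|u^m-\bar u\|^2)^{1/2}$. Put $Z_t=[x_t]+\theta_t[v_t]$ and $\Gamma_t=\mathbb E\|G_t\|^2$. Then $[y_t]\le Z_t$ and

$$[g_t]^2\le L^2Z_t^2+r(\Gamma_t+L^2Z_t^2).$$

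The updates give

$$[x_{t+1}]\le Z_t+\frac{[g_t]}{4L},\qquad \theta_{t+1}[v_{t+1}]\le2Z_t+\frac{[g_t]}{8L}.$$

As $(27/8)^2<12$, it follows that $L^2Z_{t+1}^2\le12(1+r)(\Gamma_t+L^2Z_t^2)$.

Set $q=24(1+r)$ and $Y_t=A_{t+1}(\Gamma_t+L^2Z_t^2)$. Then $Y_{t+1}\le qY_t+A_{t+2}\Gamma_{t+1}$, and $Z_t=0$ at the start of each period. Summing over a period gives

$$\sum_tY_t\le2q^{n-1}\sum_tA_{t+1}\Gamma_t.$$

Since $2q^{n-1}(r/M+12\varepsilon)\le q^ne^{-\ell}\le1$, Lemma 2 shows that $\mathbb E\Phi_t$ does not increase from one synchronization to the next.

It remains to bound $\Phi_0/A_T$. We have $\Phi_0\le\frac54D^2$, and

$$\sqrt{A_{t+1}}-\sqrt{A_t}\ge\frac{a_t}{2\sqrt{A_{t+1}}}\ge\frac1{6\sqrt L},\qquad A_{t+1}\ge e^{\theta_t}A_t.$$

Use the first estimate for the first $\lceil T/2\rceil$ steps and the second for the rest. □

**Lemma 4.** Let $C'\ge e$, let $n$ be an integer with $1\le n\le\min\{H,k/(1+\ln C')\}$, and let $b=\lfloor H/n\rfloor$. Then $(C'(1+r))^n\le e^\ell$.

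*Proof.* Since $n\le\ell/2$, we have $r\le2\rho n/H\le\rho\ell/H$. Hence $\ln(C'(1+r))\le(1+\ln C')\ln\lambda$. □

### 5.3 Other Lemmas

We now construct the hard instance. In $\mathbb R^N$, let $\mathbf 1=N^{-1/2}(1,\dots,1)$, $m(z)=\langle\mathbf 1,z\rangle$ and $w(z)=z-m(z)\mathbf 1$. Let $s(z)$ be the fraction of nonzero coordinates of $z$. By Cauchy–Schwarz,

$$|m(z)|\le\sqrt{s(z)}\,\|z\|,\qquad\text{and}\qquad \|z\|^2\le2\|w(z)\|^2\ \text{ if }s(z)\le\tfrac12.\tag{1}$$

Put $\omega=\varepsilon/2$ and $\alpha=\omega^2/32$.

**Lemma 5.** There is $P:\mathbb R^N\to\mathbb R$ with $\omega$-Lipschitz gradient such that $\nabla P=0$ on the line $\mathbb R\mathbf 1$, and $\nabla P(z)=-m(z)\mathbf 1$ whenever $s(z)\le\alpha$. For all $z$,

$$\|\nabla P(z)\|\le\omega\|w(z)\|,\qquad\|\nabla P(z)\|\le6\sqrt{s(z)}\,\|z\|.\tag{2}$$

*Proof.* If $\varepsilon=0$, take $P=0$. Otherwise we use the theorem of Wells (1973). It states that values $P$ and gradients $P'$ prescribed on any subset of $\mathbb R^N$ extend to a function with $\omega$-Lipschitz gradient, provided all pairs in the subset satisfy

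$$P(y)-P(z)-\tfrac12\langle P'(y)+P'(z),y-z\rangle\le\frac\omega4\|y-z\|^2-\frac1{4\omega}\|P'(y)-P'(z)\|^2.$$

Prescribe $(P,P')=(0,0)$ on the line, and $(P,P')=(-m(z)^2/2,\,-m(z)\mathbf 1)$ on the sparse set $\{s(z)\le\alpha\}$. These sets meet only at $0$, where the data agree.

For two points on the line, the condition is trivial. For two sparse points, the left side is zero. The right side is nonnegative because (1) gives $|m(y-z)|\le\sqrt{2\alpha}\|y-z\|=\frac\omega4\|y-z\|$.

Now let $y=t\mathbf 1$, let $z$ be sparse, and put $\Delta=\|y-z\|\ge\|w(z)\|$. By (1), $|m(z)|\le\omega\Delta/4$, and so $|t|\le9\Delta/8$. In either order of the pair, the left side has absolute value $|t\,m(z)|/2\le\frac9{64}\omega\Delta^2$. The right side is at least $\frac{15}{64}\omega\Delta^2$. Thus the extension exists.

The first bound in (2) holds because $\nabla P$ vanishes on the line. The second follows from (1) if $s(z)\le\alpha$, and from the first bound otherwise. □

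Let $\beta=L/8$ and $\nu\in[\mu,\beta]$ with $\nu>0$. For $x=(x_1,\dots,x_J)\in(\mathbb R^N)^J$, write $m_j=m(x_j)$ and $z_j=x_j-m_{j+1}\mathbf 1$, with $x_{J+1}=0$. For a constant $m_0>0$, define the following block version of the chain of Nesterov (2004):

$$F(x)=\frac\nu2\|x\|^2+\frac\beta2(m_1-m_0)^2+\beta\sum_{j=1}^J\left(\frac12\|z_j\|^2+P(z_j)\right).\tag{3}$$

The linear map $x\mapsto(z_j)_j$ has norm at most $2$. Therefore $F$ is $\nu$-strongly convex, with smoothness constant at most $\nu+7\beta\le L$. The function $R=\beta\sum_j(P(z_j)+\frac\omega2\|z_j\|^2)$ is convex and $\omega L$-smooth, and $F-R$ is a convex quadratic. Thus Assumption 3 holds.

For $j\ge2$, the gradient in block $j$ is

$$\nabla_jF=\nu x_j+\beta\big(z_j+\nabla P(z_j)\big)-\beta\,m\big(z_{j-1}+\nabla P(z_{j-1})\big)\mathbf 1.\tag{4}$$

For $j=1$, the last term is replaced by $+\beta(m_1-m_0)\mathbf 1$. Since $\nabla P$ vanishes on $\mathbb R\mathbf 1$, the minimizer has blocks $m_j^*\mathbf 1$, where

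$$m_j^*=m_0\frac{\sinh((J+1-j)\vartheta)}{\sinh((J+1)\vartheta)},\qquad 2\cosh\vartheta=2+\frac\nu\beta,\qquad 0<\vartheta\le\sqrt{\nu/\beta}.\tag{5}$$

Choose $m_0$ so that $\|x_*\|=D$.

Let $u_j$ be $\nabla_jF(x)$ with its coordinates in $\operatorname{supp}x_j$ set to zero. Put $\hat s_1=1$, and $\hat s_j=\max_{|i-j|\le1}s(x_i)$ for $j\ge2$.

**Lemma 6.** With $C_0=2312$ and $\nabla_0F=\nabla_{J+1}F=0$:

a) $\|u_j\|^2\le C_0\hat s_j\sum_{|i-j|\le1}\|\nabla_iF(x)\|^2$.

b) If $j\ge2$, $x_j=x_{j+1}=0$ and $s(x_{j-1})\le\alpha$, then $\nabla_jF(x)=0$.

*Proof.* Part (b) follows from (4), since $z_j=0$ and $m(x_{j-1}+\nabla P(x_{j-1}))=0$.

Part (a) is trivial if $\hat s_j>1/2$. Otherwise $j\ge2$, and we put $\xi=\max_{|i-j|\le1}\|x_i\|$. By (1), $|m_i|\le\sqrt{\hat s_j}\,\xi$ for these $i$. By (2), for $i\in\{j-1,j\}$,

$$\|\nabla P(z_i)\|\le\|\nabla P(x_i)\|+|m_{i+1}|\le7\sqrt{\hat s_j}\,\xi.$$

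Hence (4) gives $\|u_j\|\le\|\nabla_jF-(\nu+\beta)x_j\|\le17\beta\sqrt{\hat s_j}\,\xi$.

Next, project (4) onto $\mathbf 1^\perp$. Using $w(z_i)=w(x_i)$, (2) and (1), we obtain for $|i-j|\le1$

$$\|\nabla_iF\|\ge\beta(1-\omega)\|w(x_i)\|\ge\beta\|x_i\|/\sqrt8.$$

Combining the two estimates proves (a), as $17^2\cdot8=C_0$. □

We define an oracle $\hat g(x)$ by nonuniform sparsification, in the spirit of Wangni et al. (2018). Start from $\nabla F(x)$. Independently for each $j$ with $u_j\ne0$, draw a uniformly random subset $I_j$ of block $j$ of size

$$\min\{N,\ \lceil6C_0\hat s_jN/\rho\rceil\},$$

and replace the part $u_j$ by $\frac N{|I_j|}u_j|_{I_j}$. The result is unbiased, and Lemma 6(a) gives

$$\mathbb E\|\hat g(x)-\nabla F(x)\|^2\le\sum_{j:\,u_j\ne0}\frac{\rho\|u_j\|^2}{6C_0\hat s_j}\le\frac\rho2\|\nabla F(x)\|^2.\tag{6}$$

Say that a query *precedes* another if it belongs to an earlier round, or is made earlier on the same device. Call a run *sparse* if each query is supported in the union of the supports of the preceding replies.

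**Lemma 7.** There is a universal $C_1$ with the following property. If $N\ge\rho\lambda^J$, then in every sparse run the supports of all replies together cover at most half of each block $j>j_0:=\lceil C_1Kn_*\rceil$.

*Proof.* Fix $\gamma\in[e,\lambda]$. For a set $S$ of coordinates, let $s_j$ be the fraction of block $j$ that it covers. Say that $S$ has *front* $a\ge0$ if

$$s_j\le\gamma^{a-j}\ \text{ for all }j,\qquad s_j=0\ \text{ whenever }\gamma^{a-j+1}<\alpha.$$

The empty set has front $0$. A set with front $a$ covers at most half of each block $j\ge a+1$.

*One query.* Let $S$ have front $a$, and let $\operatorname{supp}x\subseteq S$. Then $\hat s_j\le\gamma^{a-j+1}$, so the reply adds a fraction at most

$$6C_0\gamma^{a-j+1}/\rho+1/N\le12C_0\gamma^{a-j+1}/\rho$$

to block $j$. If $\gamma^{a-j+1}<\alpha$, then Lemma 6(b) applies and nothing is added. The front therefore advances by at most

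$$\log_\gamma(1+12C_0\gamma/\rho)\le\frac{12C_0\gamma}{\rho\ln\gamma}.$$

*One communication.* A union of $M$ sets with front $a$ has front $a+\log_\gamma M$. If $\alpha>0$, it also has front $a'=a+\log_\gamma(\gamma/\alpha)$. Indeed, every block that it meets satisfies $\gamma^{a-j+1}\ge\alpha$, that is, $\gamma^{a'-j}\ge1$.

We now obtain the three terms in $n_*$.

1. Take $\gamma=\lambda$. We have $H\lambda/\rho=eH/\rho+\ell$ and $\min\{M,\lambda/\alpha\}\le128\lambda e^{2\ell}$. So one round advances the front by at most $12C_0(eH/\rho+k)+6+2k$.
2. Take $\gamma=e$ and process all $MHK$ queries in one order compatible with precedence. The final front is at most $12eC_0MHK/\rho$.
3. By Lemma 6(b), a reply extends at most one block beyond the last nonzero block of its query. So no block beyond $KH$ is reached. □

### 5.4 Proof of Theorem 1

**Upper bound.** Apply Lemma 3 in three ways.

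1. Use one device, $n=1$ and $b=\lceil\rho\rceil$. This gives $T+1\ge KH/(2\rho)$.
2. Use all devices, $n=1$ and $b=H\lceil\rho/(MH)\rceil$, spreading each step over $b/H$ rounds. This gives $T+1\ge\frac K2\min\{1,MH/\rho\}$.
3. If $k\ge5$, use all devices, $n=\lfloor\min\{H,k/5\}\rfloor$ and $b=\lfloor H/n\rfloor$. Lemma 4 with $C'=24$ verifies condition (b), and $T=Kn$.

If $k<5$, then $n_*\le H/\rho+6\min\{1,MH/\rho\}$. If $k\ge5$, then $n_*\le H/\rho+20n$. So one of the choices has $T+1\ge cKn_*$.

**Lower bound.** We extend Lemma 7 to all algorithms using a random rotation and a rarely revealed correction. Both devices follow Arjevani et al. (2023) and Woodworth et al. (2021).

*Parameters.* Let the starting point be $0$, and take $\nu=\max\{\mu,L/(8j_0^2)\}$. By (5) and dominated convergence, $\sum_{j>j_0}(m_j^*)^2\to e^{-2j_0\vartheta}D^2$ as $J\to\infty$. Fix $J$ such that

$$\chi^2:=\frac12\sum_{j>j_0}(m_j^*)^2\ge\frac14e^{-2j_0\vartheta}D^2.$$

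Then fix $N\ge\rho\lambda^J$, and put $\eta=1/(8MHK)$ and $\zeta=\eta\nu\chi/(4LD)$.

*The instance.* Let $U$ be a uniformly random $d\times JN$ matrix with orthonormal columns $U_i$. With $F$ from (3), set

$$F_U(X)=F(U^\top X)+\frac\nu2\big(\|X\|^2-\|U^\top X\|^2\big).$$

This function is $\nu$-strongly convex, satisfies Assumptions 1 and 3, and has minimizer $X_*=Ux_*$.

Obtain $\tilde x$ from $U^\top X$ by zeroing all entries of absolute value at most $\zeta\|X\|/\sqrt{JN}$. Thus $\|\tilde x-U^\top X\|\le\zeta\|X\|$. Define

$$\mathcal G(X,\tilde x)=\nu X+U\big(\hat g(\tilde x)-\nu\tilde x\big),\qquad \Delta=\nabla F_U(X)-\mathbb E\,\mathcal G(X,\tilde x).$$

Smoothness gives $\|\Delta\|\le L\zeta\|X\|$ and $\|\nabla F(\tilde x)\|\le\|\nabla F_U(X)\|+L\zeta\|X\|$.

Call $X$ *regular* if $L\zeta\|X\|\le\eta\|\nabla F_U(X)\|$. At a regular point, the oracle returns $\mathcal G(X,\tilde x)+\xi\Delta/\eta$, where $\xi$ is an independent Bernoulli$(\eta)$ variable. Elsewhere it returns the exact gradient. It is unbiased, and by (6) its variance is at most

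$$\left(\frac\rho2(1+\eta)^2+\eta\right)\|\nabla F_U(X)\|^2\le\rho\|\nabla F_U(X)\|^2.$$

*An ideal run.* Fix an algorithm. Draw in advance its seed and, for every query and block, a random permutation whose initial segment defines $I_j$.

To each query $X$, attach the union $S$ of the supports of the vectors $\hat g$ generated at preceding queries. Answer it with $\mathcal G(X,\tilde x|_S)$. Treat the output as a final query preceded by all others. The points $\tilde x|_S$ form a sparse run, so Lemma 7 gives $\|x_*|_{S^c}\|\ge\chi$ for every query.

Fix a query and a deterministic set $S_0$. Let $X^{S_0}$ be the value of this query in the ideal run with all columns outside $S_0$ replaced by zero. On the event $S=S_0$, induction over the preceding queries gives $X=X^{S_0}$, because their replies involve only columns in $S_0$.

Condition on the pre-drawn randomness and the columns in $S_0$. Then $X^{S_0}$ is fixed, and each $U_i$ with $i\notin S_0$ is uniform on the unit sphere of a subspace of dimension at least $d-JN$. Consider the event

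$$\mathcal A=\left\{|\langle U_i,X\rangle|\le\zeta\|X\|/\sqrt{JN}\ \text{ for all queries }X\text{ and all }i\notin S\right\}.$$

By Markov's inequality and a union bound over queries, sets $S_0$ and indices $i$,

$$\mathbb P(\mathcal A^c)\le\frac{(MHK+1)\,2^{JN}(JN)^2}{\zeta^2(d-JN)}.$$

Choose $d$ so that this is at most $1/8$.

*Comparison with the real run.* On $\mathcal A$, every ideal query satisfies $\tilde x=\tilde x|_S$ and

$$\|X-X_*\|\ge\max\{\chi-\zeta\|X\|,\ \|X\|-D\}\ge\frac\chi{4D}\max\{\|X\|,2D\}.$$

The second inequality follows by separating the cases $\|X\|\le2D$ and $\|X\|>2D$. Since $\|\nabla F_U(X)\|\ge\nu\|X-X_*\|$, every ideal query is regular.

If in addition all the variables $\xi$ vanish, the real and ideal runs coincide. This happens with probability at least $3/4$, and the output is then at distance at least $\chi/2$ from $X_*$. Hence, for some fixed $U$,

$$\mathbb EF_U(\hat X)-F_U(X_*)\ge\frac34\cdot\frac{\nu\chi^2}8\ge\frac3{128}\nu D^2e^{-2j_0\vartheta}.$$

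Finally, $\nu\ge L/(8j_0^2)$ and $2j_0\vartheta\le2+6j_0\sqrt{\mu/L}$. The error is therefore at least $c\,\psi(6j_0)$, which proves the claim. □

### 5.5 Proof of Theorem 2

**Lower bound.** The instance of Theorem 1 is admissible for every $\sigma$, and gives $cLD^2/(1+Kn_*)^2$.

For the statistical term, we use the classical two-point argument. Take $F_\pm(x)=\frac\nu2(x\mp D)^2$ with $x_0=0$, Gaussian noise of variance $\sigma^2$, and $\nu=\min\{L,\sigma/(2D\sqrt{MHK})\}$. The two transcripts have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, for one of the two functions the output misses the sign of the minimizer with probability at least $1/4$. The error is then at least $\nu D^2/8$.

**Upper bound.** Returning $x_0$ gives error at most $LD^2/2$. For the other term, we use the outer loop of Monteiro and Svaiter (2013); see also Kovalev et al. (2022).

Write $\|\cdot\|_2=(\mathbb E\|\cdot\|^2)^{1/2}$, and fix a batch size $b_0\ge\rho$. A *$\Lambda$-step* at a point $y$ is a random vector $h$ such that

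$$\|\nabla F(y-h)-\Lambda h\|_2^2\le\Lambda^2\|h\|_2^2+2\sigma^2/b_0.\tag{7}$$

*Outer loop.* Reset $A_0=0$ and $v_0=x_0$, and let $2\Lambda a_t^2=A_{t+1}=A_t+a_t$. Iterate

$$y_t=\frac{A_tx_t+a_tv_t}{A_{t+1}},\qquad x_{t+1}=y_t-h_t,\qquad v_{t+1}=v_t-a_tg'_t.$$

Here $h_t$ is a $\Lambda$-step at $y_t$, and $g'_t$ is the mean of $b_0$ fresh stochastic gradients at $x_{t+1}$.

Let $G=\nabla F(x_{t+1})$ and $\Phi_t=A_t(F(x_t)-F_*)+\frac12\|v_t-x_*\|^2$. Expanding (7) gives $2\Lambda\,\mathbb E\langle G,h_t\rangle\ge\mathbb E\|G\|^2-2\sigma^2/b_0$. By convexity at $x_{t+1}$,

$$\mathbb E(\Phi_{t+1}-\Phi_t)\le A_{t+1}\,\mathbb E\left[-\langle G,h_t\rangle+\frac{2\|G\|^2+\sigma^2/b_0}{4\Lambda}\right]\le\frac{5A_{t+1}\sigma^2}{4\Lambda b_0}.$$

Also $A_T\ge T^2/(8\Lambda)$. Suppose that $\Lambda$-steps are available for every $\Lambda\ge\Lambda_0$. Taking $\Lambda=\max\{\Lambda_0,\ \sigma T^{3/2}/(D\sqrt{b_0})\}$ yields

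$$\mathbb EF(x_T)-F_*\le\frac{4\Lambda_0D^2}{T^2}+\frac{6\sigma D}{\sqrt{b_0T}}.\tag{8}$$

Both constructions below start from the mean $g$ of $b_0$ stochastic gradients at $y$. It satisfies

$$\|g-\nabla F(y)\|_2\le\sigma/\sqrt{b_0}+\sqrt{\rho/b_0}\,\|g\|_2.\tag{9}$$

*A gradient step.* Let $b_0\ge16\rho$, $\Lambda\ge4L$ and $h=g/\Lambda$. By (9) and smoothness,

$$\|\nabla F(y-h)-\Lambda h\|_2\le\frac\Lambda2\|h\|_2+\frac\sigma{\sqrt{b_0}},$$

which implies (7).

*A polynomial step.* Let $b_0=MH$, $1\le n\le H$ and $b=\lfloor H/n\rfloor$. Suppose that $(C_2(1+r))^n\le e^\ell$ for a large universal $C_2$; this implies $b_0\ge\rho$. We construct a $\Lambda$-step for every $\Lambda\ge5L/n^2$, using one round after $g$ is known.

With $\mathsf T_i$ the Chebyshev polynomials, take the classical Fejér-type polynomial $\phi$ and define $p$ by

$$\phi(u)=\frac{1-\mathsf T_{n+2}(1-2u)}{2(n+2)^2u},\qquad p(t)=\frac{1-\phi\big(\frac{Lt+\Lambda}{L+\Lambda}\big)}{Lt+\Lambda}.$$

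Since $\phi(0)=1$, the function $p(t)=\sum_{i=0}^np_it^i$ is a polynomial. We have $0\le\phi(u)\le1/((n+2)^2u)$ on $(0,1]$, and $L+\Lambda\le(n+2)^2\Lambda/5$. Hence, on $[0,1]$,

$$\frac4{5(Lt+\Lambda)}\le p(t)\le\frac1\Lambda,\qquad|1-(Lt+\Lambda)p(t)|\le\frac\Lambda4p(t).$$

Let $W=\nabla^2Q/L$, so that $0\preceq W\preceq I$. The vector $h_0=p(W)g$ satisfies

$$\|g-(LW+\Lambda I)h_0\|\le\frac\Lambda4\|h_0\|,\qquad\|g\|\le2n^2\Lambda\|h_0\|.\tag{10}$$

In the basis $\mathsf T_i(1-2t)$, the coefficients of $p$ are at most $2/\Lambda$ in absolute value. The absolute values of the monomial coefficients of $\mathsf T_i(1-2t)$ sum to $\mathsf T_i(3)\le6^i$. Thus $\sum_i|p_i|\le3\cdot6^n/\Lambda$.

To estimate $h_0$, put $D'=\max\{e^\ell D,\sigma/L\}$. Each device starts from $u_0=g$ and computes, for $i<n$,

$$u_{i+1}=\frac{\|u_i\|}{LD'}\times\Big(\text{mean of $b$ stochastic gradients at }x_0+D'u_i/\|u_i\|\Big),$$

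with $u_{i+1}=0$ if $u_i=0$. Since $\|\nabla F(x_0)\|\le LD$, Assumptions 2 and 3 give, conditionally on the past,

$$\|\mathbb Eu_{i+1}-Wu_i\|\le2e^{-\ell}\|u_i\|,\qquad\mathbb E\|u_{i+1}\|^2\le q\|u_i\|^2,\qquad q=5(1+r).$$

Conditionally on $g$, it follows that $\mathbb E\|u_i\|^2\le q^i\|g\|^2$ and $\|\mathbb Eu_i-W^ig\|\le2e^{-\ell}q^{i/2}\|g\|$. The devices are independent given $g$, and $M\ge e^\ell$. Therefore

$$\|\bar u_i-W^ig\|_2\le3e^{-\ell/2}q^{n/2}\|g\|_2.$$

Set $h=\sum_ip_i\bar u_i$. By (10),

$$\|h-h_0\|_2\le\delta\|h_0\|_2,\qquad\delta=18n^2(36q)^{n/2}e^{-\ell/2}.$$

For large $C_2$, we have $n^2\delta\le18n^4(180/C_2)^{n/2}\le1/20$ for all $n\ge1$. Both $\varepsilon$ and $\sqrt{\rho/b_0}$ are at most $\delta$.

Now $\|\nabla F(y-h_0)-\nabla F(y)+LWh_0\|\le\varepsilon L\|h_0\|$, and the map $h\mapsto\nabla F(y-h)-\Lambda h$ is $2n^2\Lambda$-Lipschitz. Together with (9) and (10), this gives

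$$\|\nabla F(y-h)-\Lambda h\|_2\le\frac\sigma{\sqrt{b_0}}+\left(\frac14+5n^2\delta\right)\Lambda\|h_0\|_2\le\frac\sigma{\sqrt{b_0}}+\frac\Lambda2\|h_0\|_2.$$

Since $\|h\|_2\ge\frac34\|h_0\|_2$, inequality (7) follows.

*Choice of step.* The condition $H\le\rho(1+\ell)$ implies $H/\rho\le2+3k$. This is clear for $\ell\le1$. Otherwise $u=\rho\ell/H\ge1/2$, so $\ln(e+u)\le3u$ and $k\ge H/(3\rho)$. Consequently,

$$n_*\le\min\{H,\ MH/\rho,\ 3+4k\}.$$

Let $C_3=1+\ln C_2$. If $k\ge C_3$, Lemma 4 permits polynomial steps with $n=\lfloor\min\{H,k/C_3\}\rfloor\ge cn_*$. Each outer iteration takes three rounds, so (8) with $T=\lfloor K/3\rfloor$ and $\Lambda_0=5L/n^2$ proves the bound.

If $k<C_3$, then $n_*\le C\min\{1,MH/\rho\}$. Use gradient steps with $b_0=MH\lceil16\rho/(MH)\rceil$ and $T=\lfloor KMH/(2b_0)\rfloor$. If $T\ge1$, then $T\ge cKn_*$ and $b_0T\ge MHK/4$, so (8) again proves the bound. If $T=0$, then $Kn_*\le C$ and returning $x_0$ suffices. □
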